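# ON THE COMPLEXITY OF DISTRIBUTED NONCONVEX OPTIMIZATION IN THE PRESENCE OF GENERALIZED BYZANTINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonconvex stochastic optimization with $w$ worker nodes and a fusion center, when the $d$ coordinates of the gradient are split into $K$ blocks and each block has its own $\alpha$-fraction of Byzantine nodes. The case $K=1$ is the classical Byzantine model, and $K=d$ is the generalized model. For $\alpha$ bounded away from $1/2$ and $d=\tilde\Omega(1/\epsilon)$, we prove that the optimal number of iterations for finding $x$ with $\|\nabla f(x)\|^2\le\epsilon$ is

$$\tilde\Theta\left(\frac1\epsilon+\frac1{w\epsilon^2}+\frac{\alpha^2}{\epsilon}\min\Big\{K,\frac1\epsilon\Big\}+\frac{\alpha}{\epsilon}\min\Big\{\sqrt K,\frac1\epsilon\Big\}\right).$$

A polynomial-time filtering rule attains this rate. The lower bound holds for all randomized algorithms, even if the fusion center computes a trusted stochastic gradient in every iteration. Thus the known dimension-independent term $\alpha^2/\epsilon^2$ is achievable up to $K\approx\alpha^2/\epsilon^2$, after which it degrades to $\alpha/\epsilon^2$. With $K=d$, the same formula gives the optimal complexity of coordinate-wise defenses with unlimited memory in the classical model.

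***Index Terms*—** Generalized Byzantines, Nonconvex optimization, Minimax complexity, Coordinate-wise aggregation

## 1. INTRODUCTION

Large models are trained by collecting stochastic gradients from many worker nodes at a fusion center (FC). Averaging over $w$ nodes divides the variance by $w$, and this speeds up stochastic gradient descent (SGD). Some nodes, however, may be *Byzantine* [2] and report arbitrary values.

The sharpest known defenses judge a node by its entire gradient vector. Bulusu, Khanduri, Sharma and Varshney [1] give such a rule, which uses one extra stochastic gradient computed at the FC. They state a bound of $\tilde O\big((1/w+\alpha^2)/\epsilon^2\big)$ iterations and attribute its independence of the dimension to avoiding coordinate-wise operations. They leave open the extension to the *generalized* Byzantine model of Xie, Koyejo and Gupta [3], where different coordinates are corrupted at different nodes. This situation arises, for example, when each worker is itself a group of devices that hold different layers. Every reported vector may then be corrupted somewhere, so discarding whole vectors cannot work.

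This raises two questions. What rate is achievable against generalized Byzantines? And are coordinate-wise rules inherently worse, or have they only been analyzed less sharply? We answer both with one formula.

**Related Work:** In the classical model, the $\alpha^2$ term was obtained for convex objectives in [4], with a matching lower bound. The nonconvex rate of [1] was obtained without a trusted gradient in [5]. Under bounded variance, momentum gives the rate $(1/w+\alpha)/\epsilon^2$ [6]. That work also shows that rules which ignore history can fail to converge.

Coordinate-wise rules are studied in [3, 7, 8, 9]. The dimension-free analysis of the trimmed mean in [8] carries over to the generalized model, and gives $(1/w+\alpha)/\epsilon^2$. This is the best earlier rate we know for that model. Mean estimation under coordinate-level corruption is studied in [13]. A lower bound of order $\alpha/\epsilon^2$ appears in [10], but it concerns methods that see only the output of a worst-case robust aggregator. We know of no earlier lower bound with a Byzantine term of order $\epsilon^{-2}$, for this criterion, that holds for all algorithms.

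Our filter builds on the spectral filter of [14], where the diagonal of the covariance is also discarded when treating product distributions. Filtering whole histories with decreasing weights, at a logarithmic loss, is due to [15]. The vector median is as in [1, 4]. Our lower bound follows the chain method of [11, 12], with a different chain. Its attack is a sequential form of the classical argument that contamination can make two distributions identical; see [16].

**Contributions:** Our results are the following.

- We give a polynomial-time algorithm for every $K$ and every $\alpha<1/2$ (Theorem 4.1). It needs no trusted gradient and tolerates adaptive, colluding Byzantines.
- We prove a matching lower bound (Theorem 5.1). It allows a trusted gradient, and uses Byzantines that are chosen in advance and do not communicate during the run.
- We determine the optimal complexity of coordinate-wise algorithms in the classical model (Corollary 5.4). In high dimension their speedup is at most $\tilde O(1/\alpha)$, however many nodes there are.

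For $\epsilon\le\alpha^2$, the cost added to the fault-free complexity $1/\epsilon+1/(w\epsilon^2)$ has four regimes.

| Number of blocks | Added iterations |
|---|---|
| $K\le 1/\epsilon$ | $\alpha^2K/\epsilon$ |
| $1/\epsilon\le K\le\alpha^2/\epsilon^2$ | $\alpha^2/\epsilon^2$ |
| $\alpha^2/\epsilon^2\le K\le1/\epsilon^2$ | $\alpha\sqrt K/\epsilon$ |
| $K\ge1/\epsilon^2$ | $\alpha/\epsilon^2$ |

The upper bound in the last row is essentially that of [8].

### 1.1. Outline and Notations

Section 2 defines the model. Section 3 gives the algorithm and analyzes its filter. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

**Notation:** We write $[w]=\{1,\dots,w\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $a\lesssim b$ for $a\le Cb$. In Sections 3 and 4, constants depend only on a positive lower bound for $\kappa=1-2\alpha$. In Section 5 they are absolute. A tilde hides logarithmic factors, none of which involves $d$.

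## 2. SYSTEM MODEL

The network consists of an FC and $w$ nodes, which communicate synchronously. We assume that $q=\alpha w$ is an integer with $1\le q<w/2$.

**Problem Formulation:** The objective $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies $f(0)-\inf f\le\Delta$. An oracle assigns to each $x$ the law of a random vector $G$ with

$$\mathbb E[G]=\nabla f(x),\qquad\|G-\nabla f(x)\|\le v\quad\text{almost surely}.\tag1$$

This is the noise condition of [1, 4, 5]. As in [5], nothing else is assumed about the oracle.

In iteration $t$ the FC broadcasts a point $x_t$. Given the past, clean vectors $G_{0,t},\dots,G_{w,t}$ are drawn independently from the oracle at $x_t$. The FC observes its own $G_{0,t}$ and a report $\nabla_{i,t}$ from each node $i\in[w]$.

The coordinates are divided into $K$ known blocks of equal size. A pair (node, block) is a *cell*. Each block $j$ has an unknown set $B_j\subset[w]$ with $|B_j|\le q$, and

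$$\nabla_{i,t}^{(j)}=\begin{cases}G_{i,t}^{(j)},&i\notin B_j,\\ \text{arbitrary},&i\in B_j.\end{cases}\tag2$$

Here $B_j$ contains every node that is ever corrupted in block $j$. The adversary may build these sets adaptively, and it sees everything up to and including the current clean vectors. Sets that are redrawn in every iteration, which [3] also allows, are treated at the end of Section 5.

Let $T^*$ be the least number of iterations after which some randomized algorithm returns $\tilde x$ with $\mathbb P[\|\nabla f(\tilde x)\|^2\le\epsilon]\ge2/3$, for every objective, oracle and adversary. Define

$$N=\frac{L\Delta}{\epsilon},\qquad S=\frac{v^2}{\epsilon},$$

$$\Phi=N+\frac{NS}{w}+\alpha^2S\min\{K,N\}+\alpha\sqrt{NS\min\{K,NS\}}.\tag3$$

We assume $N\ge1$. Our goal is to show that $T^*=\tilde\Theta(\Phi)$.

## 3. GENERALIZED BYZANTINE SGD

Algorithm 1 runs in $n$ stages of $b$ iterations each. In Sections 3 and 4, the index $t$ counts stages.

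---

**Algorithm 1** Generalized Byzantine SGD

1. **Initialize** $x_1=0$. In each block, set the weights $p=(1,\dots,1)\in\mathbb R^w$ and the threshold $\Lambda=\Lambda_0:=qv^2/b^2$.
2. **For** $t=1,\dots,n$:
   - Broadcast $x_t$ for $b$ iterations. Let $Y_{i,t}$ be the average of the $b$ reports of node $i$.
   - If $K\ge NS$, form $\hat g_t$ by deleting the $q$ largest and $q$ smallest values in each coordinate and averaging the rest.
   - If $K<NS$, form each block of $\hat g_t$ by the filtering rule below.
   - Set $x_{t+1}=x_t-\hat g_t/L$.
3. **Return** a uniformly random element $\tilde x$ of $x_1,\dots,x_n$.

---

**Iterate Update Rule:** Smoothness gives

$$f(x_{t+1})\le f(x_t)-\tfrac1{2L}\|\nabla f(x_t)\|^2+\tfrac1{2L}\|\hat g_t-\nabla f(x_t)\|^2.$$

Summing over the stages,

$$\sum_{t=1}^n\|\nabla f(x_t)\|^2\le2L\Delta+\sum_{t=1}^n\|\hat g_t-\nabla f(x_t)\|^2.\tag4$$

Only the total squared error matters. The filter ensures that the Byzantines of a block can add, over the whole run, about as much squared bias as they could add in one stage.

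**Byzantine Filtering Rule:** For the rest of this section, fix a block and restrict all vectors to it. Let $c_t$ be a point among $Y_{1,t},\dots,Y_{w,t}$ that is the center of a smallest ball containing $w-q$ of them. At stage $t$, let $Y_i=(Y_{i,1},\dots,Y_{i,t})$ be the concatenated history, and put

$$\bar Y=\frac{\sum_ip_iY_i}{\sum_ip_i},\qquad M=\sum_ip_i(Y_i-\bar Y)(Y_i-\bar Y)^\top.$$

The matrix $M$ has one submatrix for each pair of stages. Let $\mathrm{Diag}(M)$ keep those for which the two stages coincide, and let $\mathrm{Off}(M)=M-\mathrm{Diag}(M)$. Both operations are contractions on positive semidefinite matrices. Clean noise is uncorrelated across stages, so $\mathrm{Off}(M)$ can be tested without knowing the noise covariance.

The values of $p$ and $\Lambda$ carry over between stages. At stage $t$ the FC does the following.

- **(F1)** Set $p_i=0$ whenever $\max_{s\le t}\|Y_{i,s}-c_s\|^2>\Lambda/q$.
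- **(F2)** If $\sum_i(1-p_i)>(1+\kappa)q$, double $\Lambda$, reset all weights to $1$, and go to (F1).
- **(F3)** Let $z$ be a unit eigenvector for the largest eigenvalue of $\mathrm{Off}(M)$. Compute the scores $a_i=\big(\langle z,Y_i\rangle-\mathrm{med}_{i'\in[w]}\langle z,Y_{i'}\rangle\big)^2$. Let $J$ consist of $q$ indices with the largest $p_ia_i$.
- **(F4)** If $\sum_{i\in J}p_ia_i\le\Lambda$, output $\hat g_t=\sum_ip_iY_{i,t}/\sum_ip_i$. Otherwise multiply each positive $p_i$ with $i\in J$ by $1-a_i/a_{\max}$, where $a_{\max}=\max\{a_i:i\in J,\ p_i>0\}$, and go to (F2).

The analysis uses two probabilistic tools. The first is the Bernstein form of Pinelis' inequality.

**Lemma 3.1** ([17, Theorem 3.4]). *Let $X_1,X_2,\dots$ be finitely many martingale differences in a Hilbert space. Suppose that almost surely $\|X_k\|\le a$ and the conditional second moments sum to at most $\sigma^2$. Then, for $s>0$,*

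$$\mathbb P\Big[\Big\|\sum_kX_k\Big\|>2(\sigma\sqrt s+as)\Big]\le2e^{-s}.$$

**Lemma 3.2.** *Suppose $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le\sigma^2\le R^2$ and $\mathbb P[\|\xi\|>R]\le\delta^2\le1$. Then $\xi$ can be coupled with a vector $\xi'$ such that $\mathbb E\xi'=0$, $\|\xi'\|\le R$, $\mathbb E\|\xi'\|^2\le2\sigma^2$ and $\mathbb P[\xi'\ne\xi]\le2\delta$.*

*Proof.* The mean $m$ of $\xi\mathbf 1\{\|\xi\|\le R\}$ satisfies $\|m\|\le\min\{\sigma\delta,\sigma^2/R\}$. Independently, with probability $\eta=\|m\|/(R+\|m\|)$, replace this truncated vector by $-Rm/\|m\|$. The result has mean zero. The other claims follow from $\eta\le\delta$ and $\eta R^2\le\sigma^2$. □

Let $g_t$ be the block of $\nabla f(x_t)$. For every node, including the Byzantine ones, let $\xi_{i,t}$ be the average of its clean vectors in stage $t$, minus $g_t$. Put $\Xi_i=(\xi_{i,1},\dots,\xi_{i,n})$. We call this array *$\Gamma$-regular* if:

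- **(R1)** $q\|\xi_{i,t}\|^2\le\Gamma$ for all $i,t$;
- **(R2)** $\|\sum_i\Xi_i\|^2\le q\Gamma$;
- **(R3)** $\|\sum_{i\in I}\Xi_i\Xi_i^\top\|\le\Gamma$ whenever $|I|\le q$;
- **(R4)** $\|\mathrm{Off}(\sum_i\Xi_i\Xi_i^\top)\|\le\Gamma$.

These properties are inherited by any subset of the stages. The next lemma is deterministic, so it applies to adaptive adversaries.

**Lemma 3.3.** *If the array is $\Gamma$-regular with $\Gamma\ge\Lambda_0$, then $\Lambda\lesssim\Gamma$ throughout the run, and*

$$\sum_{t=1}^n\|\hat g_t-g_t\|^2\lesssim\log(2\Gamma/\Lambda_0)\,\log^2(2n)\,\frac{q\Gamma}{w^2}.$$

*Proof.* Let $B$ be the Byzantine set of the block, enlarged to size $q$, and let $H=[w]\setminus B$. Put $X_{i,s}=Y_{i,s}-g_s$. In Steps 1 and 2, the histories $X_i$ and $\Xi_i$ end at the current stage. We have $X_i=\Xi_i$ for $i\in H$.

We use two inequalities:

$$\Big\|\sum_iu_iZ_i\Big\|^2\le\|u\|_1\Big\|\sum_iu_iZ_iZ_i^\top\Big\|\qquad(u\ge0),\tag5$$

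$$\Big\|\sum_iu_i\Xi_i\Xi_i^\top\Big\|\le3\Gamma\qquad(u\in[0,1]^w,\ \|u\|_1\le3q).\tag6$$

The first is Cauchy–Schwarz. The second follows from (R3), since such a $u$ is a convex combination of indicators of sets of size at most $3q$.

*Step 1: the threshold stays bounded.* Let $r=\sqrt{\Gamma/q}$. By (R1), the ball defining $c_s$ has radius at most $2r$. It contains a point of $H$, so $\|c_s-g_s\|\le3r$. Hence (F1) removes no member of $H$ once $\Lambda\ge16\Gamma$.

In (F3), write $a_i=(\langle z,X_i\rangle-m)^2$, where $m$ is the median of the numbers $\langle z,X_i\rangle$. At least $w/2-q\ge\kappa q$ members of $H$ satisfy $|\langle z,\Xi_i\rangle|\ge|m|$. Thus (R3) gives

$$qm^2\le\Gamma/\kappa,\qquad\sum_{i\in J\cap H}a_i\le2\Gamma+2qm^2\le4\Gamma/\kappa.\tag7$$

Suppose $\Lambda\ge16\Gamma/\kappa^2$. In (F4), the weight lost by $i\in J$ is proportional to $p_ia_i$, so $H$ bears at most a $\kappa/2$ fraction of the loss. Therefore $H$ loses at most $\kappa$ times as much as $B$. The total loss is at most $(1+\kappa)q$, and no further doubling occurs. This proves $\Lambda\lesssim\Gamma$.

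*Step 2: a bound on the Byzantine histories.* Consider the moment at which an output is produced. Put $W=\sum_ip_i$ and $W_H=\sum_{i\in H}p_i$. By (F2), $W_H\ge\kappa w/2$.

Let $e=\sum_{i\in H}p_i\Xi_i/W_H$. Define $u_i=1$ on $B$ and $u_i=1-p_i$ on $H$, so that $\|u\|_1\le3q$. By (R2), (5) and (6),

$$W_H\|e\|=\Big\|\sum_i\Xi_i-\sum_iu_i\Xi_i\Big\|\le4\sqrt{q\Gamma}.$$

In particular, $w\|e\|^2\lesssim\Gamma$. The scatter matrix of $H$ is

$$M_H=\sum_{i\in H}p_i(\Xi_i-e)(\Xi_i-e)^\top=\sum_i\Xi_i\Xi_i^\top-\sum_iu_i\Xi_i\Xi_i^\top-W_Hee^\top.$$

So (R4) and (6) give $\|\mathrm{Off}(M_H)\|\lesssim\Gamma$.

Now put $D=\sum_{i\in B}p_i(X_i-e)(X_i-e)^\top$ and $y=\sum_{i\in B}p_i(X_i-e)$. Expanding around $e$ shows that $M':=M-M_H=D-yy^\top/W$. Cauchy–Schwarz gives $yy^\top\preceq(W-W_H)D$, and hence

$$(\kappa/2)D\preceq M'\preceq D.\tag8$$

By (F1), every $i$ with $p_i>0$ has $\|X_{i,s}\|\le\sqrt{\Lambda/q}+3r$ for all $s\le t$. It follows that $\|\mathrm{Diag}(M')\|\le\|\mathrm{Diag}(D)\|\lesssim\Gamma$. Therefore

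$$\|\mathrm{Off}(M)-M'\|=\|\mathrm{Off}(M_H)-\mathrm{Diag}(M')\|\lesssim\Gamma.\tag9$$

The stopping rule gives $\sum_{i\in B}p_ia_i\le\sum_{i\in J}p_ia_i\le\Lambda$. Together with (7), this yields

$$z^\top Dz\le3\Lambda+3qm^2+3q\|e\|^2\lesssim\Gamma.$$

Since $z$ is a top eigenvector of $\mathrm{Off}(M)$, (9) implies $\|M'\|\le z^\top M'z+O(\Gamma)\lesssim\Gamma$. By (8), $\|D\|\lesssim\Gamma$, and so

$$\Big\|\sum_{i\in B}p_iX_iX_i^\top\Big\|\le2\|D\|+2q\|e\|^2\lesssim\Gamma.\tag{10}$$

*Step 3: summing over stages.* We use the dyadic decomposition of Rademacher and Menshov. Let $0=u^0\le u^1\le\dots\le u^k$ be vectors in $\mathbb R^w$. Given vectors $Z_{i,t}$, write $Z_i^{\ge s}=(Z_{i,s},\dots,Z_{i,k})$. Suppose that $\|\sum_iu_i^sZ_i^{\ge s}(Z_i^{\ge s})^\top\|\le\Gamma'$ for every $s$. We claim that

$$\sum_{t=1}^k\Big\|\sum_iu_i^tZ_{i,t}\Big\|^2\le(1+\log_2k)^2\,\Gamma'\,\|u^k\|_1.\tag{11}$$

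Indeed, $(0,t]$ is a disjoint union of at most $1+\log_2k$ dyadic intervals $(s',s]$, each with $s\le t$. By Cauchy–Schwarz, the left side of (11) is at most

$$(1+\log_2k)\sum_{\text{dyadic }(s',s]\subset(0,k]}\Big\|\sum_i(u_i^s-u_i^{s'})Z_i^{\ge s}\Big\|^2.$$

By (5), each summand is at most $\Gamma'\|u^s-u^{s'}\|_1$. The intervals of any one length therefore contribute at most $\Gamma'\|u^k\|_1$, which proves (11).

Let $p^t$ be the weights used for the output at stage $t$, and let $W^t\ge\kappa w/2$ be their sum. Then

$$W^t(\hat g_t-g_t)=\sum_{i\in H}\xi_{i,t}-\sum_{i\in H}(1-p_i^t)\xi_{i,t}+\sum_{i\in B}p_i^tX_{i,t}.$$

Consider an interval of stages whose outputs use the same $\Lambda$. On it, $p^t$ is nonincreasing. We sum the squared norm of each term over this interval.

- The first term gives $O(q\Gamma)$, by (R2), (R3) and (5).
- The second gives $O(q\Gamma\log^2(2n))$, by (11) and (6).
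- The third gives the same bound, by (11) in reversed time and (10).

Step 1 shows that there are $O(\log(2\Gamma/\Lambda_0))$ such intervals. □

We next show that clean noise is regular, with no dependence on the size of the block.

**Lemma 3.4.** *Let $(\xi_{i,t})$ be adapted to a filtration $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, the vectors $\xi_{1,t},\dots,\xi_{w,t}$ are independent and centered, with norms at most $R$ and second moments at most $\sigma_t^2$. Suppose $\sigma_t$ is $\mathcal F_{t-1}$-measurable and $\sum_t\sigma_t^2\le V$ almost surely. Let $\ell\ge\log(wn)$. Then, with probability at least $1-7ne^{-\ell}$, the array is $\Gamma$-regular for*

$$\Gamma=C\ell^2\lambda,\qquad\lambda=V/\alpha+qR^2.$$

*Proof.* Property (R1) is immediate. Lemma 3.1 gives $\|\sum_i\Xi_i\|\le2(\sqrt{wV\ell}+R\ell)$ except with probability $2e^{-\ell}$. This implies (R2), since $wV\le q\lambda$.

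For (R3), fix a unit vector $u\in\mathbb R^w$ and put $\zeta_t=\sum_iu_i\xi_{i,t}$. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Symmetrization and Khintchine's inequality give, for integers $k\ge1$,

$$\mathbb E_t\|\zeta_t\|^{2k}\le8^kk!\,\mathbb E_t\Big(\sum_iu_i^2\|\xi_{i,t}\|^2\Big)^k\le8^kk!\,R^{2k-2}\sigma_t^2.$$

Hence $\mathbb E_t\exp\big(\|\zeta_t\|^2/(16R^2)\big)\le1+\sigma_t^2/R^2$. By Markov's inequality for the resulting supermartingale,

$$\mathbb P\Big[\Big\|\sum_iu_i\Xi_i\Big\|^2>16V+16R^2s\Big]\le e^{-s}.$$

Take a union bound over $\frac12$-nets of the unit spheres supported on $q$ indices. These have at most $(5w)^q$ points in total. Except with probability $e^{-\ell}$, (R3) then holds with the bound $O(\ell\lambda)$. Splitting $[w]$ into sets of size at most $q$ also gives

$$\Big\|\sum_i\Xi_i\Xi_i^\top\Big\|\le\Theta:=C\ell\lambda/\alpha.\tag{12}$$

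For (R4), let $E_t$ be the matrix with rows $\xi_{i,t}^\top$, and let $E_{<t}=[E_1\cdots E_{t-1}\ 0\cdots0]$. The matrix in (R4) is $U+U^\top$, where the $t$-th block column of $U$ is $E_{<t}^\top E_t$. Define

$$A_t=E_tE_t^\top,\qquad Q_t=[A_1^{1/2}\cdots A_{t-1}^{1/2}\ 0\cdots0]\in\mathbb R^{w\times wn},\qquad D_t=Q_t^\top A_tQ_t.$$

Polar decomposition of each $E_s$ gives one block-diagonal contraction $O$ with $E_{<t}=Q_tO$ for all $t$. Also $Q_tQ_t^\top=E_{<t}E_{<t}^\top$. Consequently,

$$\|U\|^2=\|UU^\top\|\le\Big\|\sum_tD_t\Big\|,\qquad\|D_t\|=\|E_{<t}^\top E_t\|^2.$$

Since $\mathbb E_t\exp(\|\xi_{i,t}\|^2/R^2)\le1+2\sigma_t^2/R^2$, we have $\sum_{i,t}\|\xi_{i,t}\|^2\le2wV+R^2\ell$ except with probability $e^{-\ell}$. Given $\mathcal F_{t-1}$, the matrix $E_{<t}^\top E_t$ is a sum over $i$ of independent centered matrices. Lemma 3.1 in the Frobenius norm bounds it by $4\ell R\|E_{<t}\|_F$, except with probability $2e^{-\ell}$. Outside these events, for all $t$,

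$$\|D_t\|\le\beta:=16\ell^2R^2(2wV+R^2\ell)\lesssim\ell^3\lambda^2.$$

Let $D_t'=D_t\mathbf 1\{\|D_t\|\le\beta,\ \|Q_t\|^2\le\Theta\}$. The matrix $Q_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_tA_t\preceq\sigma_t^2I$. Therefore

$$\mathbb E_t\exp(D_t'/\beta)\preceq I+2\,\mathbb E_tD_t'/\beta\preceq(1+2\sigma_t^2\Theta/\beta)I.$$

The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ shows that

$$\exp\Big(-\frac{2\Theta}{\beta}\sum_{s\le t}\sigma_s^2\Big)\operatorname{tr}\exp\Big(\sum_{s\le t}D_s'/\beta\Big)$$

is a supermartingale with initial value $wn$. Except with probability $e^{-\ell}$, it follows that $\|\sum_tD_t'\|\le2\Theta V+2\beta\ell\lesssim\ell^4\lambda^2$. On the preceding good events, including (12), $D_t'=D_t$ for every $t$. This proves (R4). The failure probabilities sum to at most $(2n+5)e^{-\ell}$. □

## 4. CONVERGENCE GUARANTEES

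The noise level of a block is unknown and changes along the trajectory. The doubling of $\Lambda$ lets each block adapt to it, so that the errors of the blocks add up to the bound (3).

**Theorem 4.1.** *Let $\alpha<1/2$, $\delta\in(0,1/2]$ and $\ell=C_0\log(wN(1+S)/\delta)$, where $C_0$ is a sufficiently large constant. Run Algorithm 1 with $n=\lceil4N\rceil$ and $b=\lceil\ell^8\Phi/N\rceil$. It uses $O(\ell^8\Phi)$ iterations, and with probability at least $1-\delta$,*

$$\frac1n\sum_{t=1}^n\|\nabla f(x_t)\|^2\le\epsilon.$$

*In particular, $T^*=\tilde O(\Phi)$ for every $d$ and $K$.*

*Proof.* By (4), it suffices to show that

$$\mathcal E:=\frac1n\sum_t\|\hat g_t-\nabla f(x_t)\|^2\le\epsilon/2.$$

Since $\Phi\le N(1+3S)$, we have $\log(nwb)\lesssim\ell$. The implied constants below do not depend on $C_0$.

*Case $K<NS$.* Let $\mathcal F_t$ contain the run up to the end of stage $t$. Let $\sigma_{t,j}^2$ be the conditional second moment of $\xi_{i,t}$ in block $j$, so that $\sum_j\sigma_{t,j}^2\le v^2/b$. Define

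$$\lambda_j=\frac1\alpha\sum_t\sigma_{t,j}^2+q\max_t\sigma_{t,j}^2+\Lambda_0\ \in\ [\Lambda_0,\,3nwb\Lambda_0].$$

Fix $j$ and a deterministic number $\lambda=2^m\Lambda_0\le6nwb\Lambda_0$ with $m\ge0$. Replace the noise of block $j$ by zero from the first stage $t$ at which

$$\alpha^{-1}\sum_{s\le t}\sigma_{s,j}^2+q\max_{s\le t}\sigma_{s,j}^2>\lambda.$$

This stopping rule is predictable. Before it applies, both $\sigma_{t,j}$ and $v/b$ are at most $\sqrt{\lambda/q}$. By Lemma 3.1, each stopped noise vector exceeds $R=12\ell\sqrt{\lambda/q}$ in norm with conditional probability at most $2e^{-3\ell}\le e^{-2\ell}$.

Apply Lemma 3.2 conditionally and independently to each vector, and then apply Lemma 3.4 with $V=2\alpha\lambda$. The stopped array is $O(\ell^4\lambda)$-regular except with probability $(7n+2nw)e^{-\ell}$.

There are $O(NS\ell)$ pairs $(j,\lambda)$. For large $C_0$, all these statements hold together with probability at least $1-\delta$. For the value $\lambda\in[\lambda_j,2\lambda_j)$, no stopping occurs. So each block $j$ is $O(\ell^4\lambda_j)$-regular.

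Observe that $\sum_j\max_t\sigma_{t,j}^2\le\min\{K,n\}v^2/b$. Summing Lemma 3.3 over the blocks gives

$$\frac{\mathcal E}{\epsilon}\lesssim\frac{\ell^7q}{n\epsilon w^2}\sum_j\lambda_j\le\ell^7\left(\frac S{wb}+\frac{\alpha^2S\min\{K,n\}}{nb}+\frac{\alpha^2SK}{nb^2}\right).$$

By (3) and the choice of $b$, each term in parentheses is at most $\ell^{-8}$. Thus $\mathcal E\le\epsilon/2$ for large $C_0$.

*Case $K\ge NS$.* In any coordinate, the $r$-th smallest received value lies between the clean values of ranks $r-q$ and $r+q$. Sum this over $q<r\le w-q$, and bound the $2q$ omitted clean noise values by Cauchy–Schwarz. Squaring and summing over all coordinates gives

$$\|\hat g_t-\nabla f(x_t)\|^2\le\frac{2\|\sum_i\xi_{i,t}\|^2+4q\sum_i\|\xi_{i,t}\|^2}{(\kappa w)^2},$$

where $\xi_{i,t}$ now denotes the full noise vector. By Lemma 3.1, with probability at least $1-\delta$, we have $\|\xi_{i,t}\|\le4\ell v/\sqrt b$ and $\|\sum_i\xi_{i,t}\|\le4\ell v\sqrt{w/b}$ for all $i,t$. Then $\mathcal E\lesssim\ell^2\alpha v^2/b\le\epsilon/\ell^6$, because $\Phi\ge\alpha NS$ in this case.

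Finally, run the algorithm with accuracy $\epsilon/6$ and $\delta=1/6$. Markov's inequality over the choice of $\tilde x$ gives the bound on $T^*$. □

The algorithm uses polynomially many arithmetic operations and eigenvector computations. Each unsuccessful pass through (F4) sets a weight to zero. Moreover, the noise is always $w^2nv^2$-regular, so Lemma 3.3 allows only $O(\ell)$ resets per block.

## 5. LOWER BOUND

In this section we set $\ell=10\log(wN(1+S))$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, if $N\ge C$ and $d\ge CN\ell$, then*

$$T^*\ge c\,\Phi/\ell^5.$$

*This holds even if the sets $B_j$ are chosen before the run, and each Byzantine cell uses only the instance, the broadcast points and its own past.*

The hard objective is a chain of $n$ hidden sign vectors $u_1,\dots,u_n\in\{\pm1\}^k$, which must be learned in order. Each cell can hide only a small signal. We therefore need a chain for which no query can concentrate the gradient of a link on a few coordinates.

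Let $\psi(z)=1/(1+e^{-z})$. Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(z)=\min\{(z-2)_+,1\}$ for $z\ge0$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,5/8]$ and $1$ on $[3/4,\infty)$. For $x\in\mathbb R^{n\times k}$, put $y_0=1$ and

$$y_r(x)=\frac1k\sum_{c=1}^k\psi(\sqrt k\,u_{rc}x_{rc}),\qquad h_r=-\chi(y_{r-1})\,y_r\qquad(r\in[n]),$$

$$h_0(x)=\frac1k\sum_{r,c}\phi(\sqrt k\,x_{rc}),\qquad F=\sum_{r=0}^nh_r.$$

For $r\ge1$ we call $h_r$ the $r$-th *link*. It involves only rows $r-1$ and $r$ of $x$.

**Lemma 5.2.** *There is an absolute constant $L_0\ge1$ such that:*

1. *$F$ is $L_0$-smooth and $F(0)-\inf F\le n$;*
2. *for $r\ge1$, $\|\nabla h_r\|_\infty\le L_0/\sqrt k$, and $\nabla h_r(x)=0$ if $y_{r-1}(x)\le5/8$;*
3. *if $y_n(x)<3/4$, then $\|\nabla F(x)\|>1/70$.*

*Proof.* We have $0\le y_r\le1$, $\|\nabla y_r\|_\infty\le1/\sqrt k$, $\|\nabla y_r\|\le1$ and $\|\nabla^2y_r\|\le1$. This gives part 2 and an absolute bound on the Hessian of each link. Links of the same parity involve disjoint variables, and $h_0$ is $1$-smooth. Also $F(0)\le0$ and $F\ge-n$. This gives part 1.

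For part 3, take the least $r$ with $y_r<3/4$, so that $\chi(y_{r-1})=1$. Put $\zeta_c=\sqrt k\,u_{rc}x_{rc}$ and $y_{n+1}=0$. Then

$$\sqrt k\,u_{rc}\frac{\partial F}{\partial x_{rc}}=\phi'(\zeta_c)-\big(1+\chi'(y_r)y_{r+1}\big)\psi'(\zeta_c)\le\phi'(\zeta_c)-\psi'(\zeta_c).$$

On $[-3,2]$ we have $\phi'\le0$ and $\psi'>1/25$. Below $-3$ we have $\phi'=-1$. So the right side is less than $-1/25$ whenever $\zeta_c\le2$. Since $\psi(2)>7/8$ and $y_r<3/4$, more than $k/7$ indices satisfy $\zeta_c\le2$. Hence $\|\nabla F\|^2>1/4375>1/70^2$. □

Set $\gamma=70\sqrt\epsilon$ and

$$f(x)=\frac{\gamma^2L_0}{L}\,F\Big(\frac{Lx}{\gamma L_0}\Big).$$

This objective is admissible when $n\le n_0:=\lfloor N/(4900L_0)\rfloor$. We may therefore work with $F$, with noise bound $\nu=\sqrt S/70$ and target gradient norm $1/70$. When $nk\le d$, we spread the $nk$ variables evenly over the blocks and leave the other coordinates unused. Define

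$$m=\Big\lceil\frac{nk}K\Big\rceil,\qquad\pi=\frac\alpha{8m},\qquad A=\frac\nu{3\sqrt\ell},\qquad\theta=\frac{L_0\sqrt k}A=210L_0\sqrt{\frac{k\ell}S}.$$

**Lemma 5.3.** *Let $1\le n\le n_0$, $k\ge128\ell$ and $nk\le d$. Then $T^*\ge n$. If also $\theta\le1/4$, then $T^*\ge n\tau$ for every positive integer $\tau$ satisfying one of the following:*

- *(a) $\tau\le1+k/(128(w+1)\theta^2)$;*
- *(b) $q\ge2\ell$ and $\tau\le\pi^2/(8\ell\theta^2)$;*
- *(c) $q\ge2\ell$ and $\tau\le\pi k/(2\theta)$.*

*Proof.* Draw $u$ uniformly. Consider an algorithm that uses $nτ-1$ iterations, and regard its output as a last query $x_{n\tau}$. Window $r$ consists of the times $(r-1)\tau<t\le r\tau$. Call $x_t$ *early* if $y_r(x_t)>5/8$ for some $r\in[n]$ with $t\le r\tau$. By Lemma 5.2, the algorithm fails unless some query is early.

*Step 1: the oracle.* Let

$$r(x)=1+\max\{0\le r<n:y_r(x)>5/8\}.$$

Links beyond $r(x)$ have zero gradient at $x$. For $|\vartheta|\le1$, let $P_\vartheta$ be the law on $\{-A,0,A\}$ with $P_\vartheta(\pm A)=(1\pm\vartheta)/(2k)$. The oracle returns

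$$\sum_{0\le r<r(x)}\nabla h_r(x)+Z.\tag{13}$$

The vector $Z$ is supported on the at most $2k$ variables of link $r(x)$. Its entries there are independent. An entry has law $P_\vartheta$, where $\vartheta$ is $k/A$ times the corresponding partial derivative of $h_{r(x)}$. Thus (13) is unbiased, and $|\vartheta|\le\theta$ by Lemma 5.2.

The number of nonzero entries of $Z$ is binomial with mean at most $2$. It exceeds $3\ell$ with probability at most $e^{2(e-1)-3\ell}\le e^{-2\ell}$. Also $\|\mathbb EZ\|\le A$ and $\mathbb E\|Z\|^2\le2A^2$. Lemma 3.2 with $R=\nu$ therefore gives an oracle satisfying (1) within total variation distance $2e^{-\ell}$ of (13), at every $x$. We analyze (13), at a cost of $2(w+1)n\tau e^{-\ell}$ in probability.

*Step 2: an ideal experiment.* At a time $t$ in window $r$, replace $r(x_t)$ in the oracle by

$$r_t=1+\max\{0\le r'<r:y_{r'}(x_t)>5/8\}.$$

The two agree unless $x_t$ is early. Call the iteration *fresh* if $r_t=r$.

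In case (a) we make no other change. In cases (b) and (c), the workers' entries of $Z$ in fresh iterations are drawn independently from a fixed law $Q$ on $\{-A,0,A\}$. We take

$$Q=P_0\ \text{ in case (b)},\qquad Q(\pm A)=\frac{1+\theta}{2k}\ \text{ in case (c)}.$$

The FC's own entries still have laws $P_\vartheta$. Let $s$ be the number of parties that use $P_\vartheta$ in fresh iterations. Thus $s=w+1$ in (a), and $s=1$ otherwise. Using $\pi\le1/16$ and $\theta\le1/4$, all three cases give

$$s\theta^2(\tau-1)\le k/128.\tag{14}$$

Fix $r$. The responses before time $r\tau$ depend on $u_r$ only through the entries drawn from $P_\vartheta$ in fresh iterations of window $r$. There are at most $2ks(\tau-1)$ of these. Let $\mathbb P^\circ$ be the law obtained by drawing them from $P_0$ instead.

Under $\mathbb P^\circ$, the queries $x_1,\dots,x_{r\tau}$ are independent of $u_r$. Since $\psi(z)+\psi(-z)=1$, Hoeffding's inequality gives

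$$\mathbb P^\circ\big[y_r(x_t)>5/8\text{ for some }t\le r\tau\big]\le n\tau e^{-k/32}.$$

We have $\sum_zP_\vartheta(z)^2/P_0(z)=1+\vartheta^2/k$. By successive conditioning and (14), the likelihood ratio of the ideal experiment to $\mathbb P^\circ$ has second moment at most $e^{2s\theta^2(\tau-1)}\le e^{k/64}$. Apply Cauchy–Schwarz and sum over $r$. In the ideal experiment, some query is early with probability at most

$$n\sqrt{n\tau}\,e^{-k/128}\le n\sqrt{n\tau}\,e^{-\ell}.\tag{15}$$

When $\tau=1$, no change of measure is needed. In that case the argument also works with the exact oracle $Z=\nabla h_{r(x)}$, which proves $T^*\ge n$ without any condition on $\theta$.

In case (a), the real experiment with no Byzantines agrees with the ideal one up to the first early query. It remains to realize cases (b) and (c).

*Step 3: the attack.* A *channel* is a triple consisting of a worker, a link $r$, and a variable of that link. It is *active* at the times $t$ in window $r$ with $r(x_t)=r$. Before the run, flag each channel independently with probability $\pi$. A cell is Byzantine if it contains a flagged channel.

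A cell contains at most $2m$ channels. So $|B_j|$ is dominated by a binomial variable with mean $q/4$, and it exceeds $q$ with probability at most $e^{-q/2}\le e^{-\ell}$. If this happens in any block, the adversary abandons the attack. We analyze the attack without this exception, at a cost of $nke^{-\ell}$.

Each channel keeps a number $\rho$, initially $1-\pi$. After reporting the entry $z$ at an active time, it updates

$$\rho\leftarrow\rho\,P_\vartheta(z)/Q(z).\tag{16}$$

An active channel is *safe* if $\rho P_\vartheta(z)<Q(z)$ for all three values of $z$. A flagged channel that is active and safe draws its entry from the probability law

$$\frac{Q-\rho P_\vartheta}{1-\rho}.$$

In every other situation it behaves normally.

Suppose that no channel has yet been unsafe. We claim that, given $u$ and the transcript, the flags are independent and each channel is unflagged with probability $\rho$. This holds initially. If it holds before an iteration, the entries of the active channels are independent, each with law

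$$\rho P_\vartheta+(1-\rho)\frac{Q-\rho P_\vartheta}{1-\rho}=Q.$$

Bayes' rule then gives (16) and preserves independence. All other observations carry no information about the flags. This proves the claim.

Consequently, the real and ideal experiments can be coupled to agree until a query is early or a channel is unsafe.

*Step 4: the channels stay safe.* We work in the ideal experiment.

In case (b), we have $\log\rho\le-\pi+\sum\vartheta\operatorname{sign}(z)$, where the sum runs over the past active times. This sum is a martingale with at most $\tau$ increments, each bounded by $\theta$. By the maximal form of Azuma's inequality, it reaches $\pi/2$ with probability at most $\exp(-\pi^2/(8\tau\theta^2))\le e^{-\ell}$. Condition (b) also implies $\theta<\pi/2$. So outside this event, $\rho P_\vartheta/Q\le e^{-\pi/2+\theta}<1$. There are at most $2nkw$ channels.

In case (c), the ratio $P_\vartheta/Q$ is at most $1$ at $\pm A$. At $0$ it equals $1+\theta/(k-1-\theta)\le1+2\theta/k$. Hence, deterministically,

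$$\rho P_\vartheta/Q\le(1-\pi)e^{2\theta\tau/k}\le(1-\pi)e^\pi<1.$$

Collecting the error terms, the algorithm succeeds with probability at most

$$\big(2(w+1)n\tau+n\sqrt{n\tau}+nk+2nkw\big)e^{-\ell}.$$

Here $n\le N$, $k\le S$ and $\tau\le1+S$, so this is less than $1/10$. The same bound then holds for some fixed $u$. □

*Proof of Theorem 5.1.* Let $k_0=\lceil128\ell\rceil$. Let $k_1=\lfloor S/((840L_0)^2\ell)\rfloor$, which is the largest $k$ with $\theta\le1/4$. For large $C$ we have $n_0\gtrsim N$ and $Nk_0\le d$. Since $\tau=1$ is always available, rounding $\tau$ down loses at most a factor of two. We treat the four terms of $\Phi$ in order.

*First term.* Take $n=n_0$ and $k=k_0$. Lemma 5.3 gives $T^*\gtrsim N$. If $k_1<k_0$, then $S\lesssim\ell^2$ and $\Phi\lesssim N\ell^2$, and we are done. So assume $k_1\ge k_0$.

*Second term.* With the same $n$ and $k$, case (a) gives $T^*\gtrsim NS/(w\ell)$. If $q<2\ell$, each of the last two terms of $\Phi$ is at most $\alpha NS\le2\ell NS/w$, and we are done. So assume $q\ge2\ell$.

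*Third term.* Take $n=\min\{K,n_0\}$ and $k=k_0$. Then $m\le k_0$, $\pi\gtrsim\alpha/\ell$ and $\theta^2\lesssim\ell^2/S$. Case (b) gives

$$T^*\gtrsim\alpha^2S\min\{K,N\}/\ell^5.$$

*Fourth term.* If $K\le N$, this term is at most $\alpha\sqrt{NSK}\le(N+\alpha^2SK)/2$, which is already covered. If $K>N$, take

$$n=n_0,\qquad k=\max\big\{k_0,\ \min\{\lfloor K/N\rfloor,k_1\}\big\}.$$

Then $k\le k_1$, $nk\le\max\{Nk_0,K\}\le d$, $m\le k_0$ and $k\gtrsim\min\{K/N,S\}/\ell$. Case (c) gives

$$T^*\gtrsim N\,\frac\alpha\ell\sqrt{\frac{kS}\ell}\gtrsim\frac{\alpha\sqrt{NS\min\{K,NS\}}}{\ell^2}.\qquad\square$$

We now return to the classical model, in which $B_1=\dots=B_K$. Call an algorithm *block-wise* if the law of its queries and output is unchanged when the reports are relabeled by a separate permutation of the nodes in each block. The permutations are fixed over time, so the algorithm may use the whole history of every cell.

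For $K=d$, this class includes the coordinate-wise median, the trimmed mean and the sign vote. They may be applied to gradients, to momenta, or to any other per-coordinate statistic of past reports, and they may be followed by any update rule.

**Corollary 5.4.** *Assume the hypotheses of Theorem 5.1, with $\alpha$ bounded away from $1/2$. In the classical Byzantine model, the optimal complexity of block-wise algorithms is $\tilde\Theta(\Phi)$. In particular, if $d\ge NS$, the optimal complexity of coordinate-wise algorithms is*

$$\tilde\Theta(N+\alpha NS),$$

*whereas that of unrestricted algorithms is $\tilde\Theta(N+NS/w+\alpha^2S)$.*

*Proof.* Algorithm 1 becomes block-wise if it first relabels the nodes uniformly and independently in each block. This gives the upper bound.

For the lower bound, condition on the flags in Lemma 5.3. In each block, choose a permutation that moves $B_j$ into $[q]$. Under (13), the clean entries are independent across nodes and coordinates, and identically distributed across nodes. Each flagged channel acts on its own. The relabeled reports therefore have the law of an attack by the nodes $1,\dots,q$ alone, and a block-wise algorithm has the same success probability against it. Passing to the bounded oracle costs $2(w+1)n\tau e^{-\ell}$, as before.

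The last two claims are the cases $K=d$ and $K=1$ of (3). □

**Remarks.**

1. For constant $\alpha$ and $K\ge N$, the quantity $\Phi$ is of order $N+NS$. Up to logarithmic factors, the FC can then do no better than run SGD on its own gradients.
2. The hard objectives satisfy $\|\nabla f\|\lesssim\sqrt{L\Delta}$. So the lower bound persists if, as in [1], the stochastic gradients are bounded, provided the bound is at least $v+C\sqrt{L\Delta}$.
3. If $K=d$ and $C^2\ell\le d<CN\ell$, Theorem 5.1 with a smaller $\Delta$ gives $T^*\gtrsim\alpha^2Sd/\ell^6$. Thus the added Byzantine cost is also tight in low dimension. We do not claim that the fault-free terms are tight there.
4. Suppose the sets $B_j$ may be redrawn in every iteration, with $K\ge NS$, $q\ge2\ell$ and $\alpha S\ge C\ell^2$. Use case (c) with $n=n_0$ and $k=k_1$, drawing new flags in each iteration. Safety now needs only $2\theta/k\le\pi$, which holds, and $\tau$ is limited only by (14). This gives $T^*\gtrsim NS/\ell$. Persistence of the corrupted sets is therefore necessary for more than a logarithmic speedup in this regime.

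## 6. CONCLUSION

We determined, up to logarithmic factors, the iteration complexity of nonconvex stochastic optimization across the whole range from classical to generalized Byzantines. The added cost passes through four regimes as the number of separately corruptible blocks grows. The term $\alpha^2/\epsilon^2$ of [1, 5] is optimal in one of them, improvable below it, and unattainable above it. The same formula shows that the dimension dependence of coordinate-wise defenses is inherent, even with unlimited memory and a trusted gradient.

We have not optimized the logarithmic factors or the dependence on $1-2\alpha$. Our lower bound is for the oracle model (1). The complexity when the sample functions are individually smooth, and can be evaluated at several points, remains open.

## 7. REFERENCES

[1] S. Bulusu, P. Khanduri, P. Sharma, and P. K. Varshney, "On distributed stochastic gradient descent for nonconvex functions in the presence of Byzantines," in *IEEE ICASSP*, 2020.

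[2] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Transactions on Programming Languages and Systems*, vol. 4, no. 3, pp. 382–401, 1982.

[3] C. Xie, O. Koyejo, and I. Gupta, "Generalized Byzantine-tolerant SGD," arXiv:1802.10116, 2018.

[4] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *NeurIPS*, 2018.

[5] Z. Allen-Zhu, F. Ebrahimian, J. Li, and D. Alistarh, "Byzantine-resilient non-convex stochastic gradient descent," in *ICLR*, 2021.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *ICML*, 2021.

[7] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," in *ICML*, 2018.

[8] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *AISTATS*, 2023.

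[9] J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, "signSGD with majority vote is communication efficient and Byzantine fault tolerant," arXiv:1810.05291, 2018.

[10] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[13] Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos, "On robust mean estimation under coordinate-level corruption," in *ICML*, 2021.

[14] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *IEEE FOCS*, 2016.

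[15] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," in *ACM-SIAM SODA*, 2024.

[16] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *The Annals of Statistics*, vol. 46, no. 5, 2018.

[17] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *The Annals of Probability*, vol. 22, no. 4, pp. 1679–1706, 1994.
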